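\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\mle}{\widehat{\boldsymbol{\theta}}_n}
\newcommand{\by}{\mathbf{y}_1}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\hh}{\widehat{\mathbf{h}}_n}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\fn}{\mathbf{f}_n}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\E}{\mathrm{E}}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\Large\bfseries An Elementary Proof of the Gaussian Mixture Limit for Maximum Likelihood in Two-Stage Adaptive Designs\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Flournoy, May and Tommasi proved that, in a non-linear regression with normal errors, the maximum likelihood estimator (MLE) has a Gaussian mixture limit when a first stage of fixed size selects the design of a large second stage. This note gives a short, self-contained proof of their theorem. The data are constructed so that the standardized second stage means are the same random variables for every sample size. The rescaled MLE then converges, outcome by outcome, to the solution of a linear least squares problem. No law of large numbers, central limit theorem or theory of stable convergence is needed, and the mean function is differentiated once, at one point. For the Emax model the argument also gives the limit of the rescaled mean squared error.

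\section{Introduction}

The best design for estimating the parameter of a non-linear regression usually depends on that parameter. An experimenter may therefore run a small first stage, compute an interim estimate, and place the remaining observations where they would be most informative if that estimate were correct. The final MLE is then computed from two dependent samples.

When both stages grow, the interim estimate settles down and the usual normal limit applies; see \cite{DBB}. Lane and Flournoy \cite{LF} kept the first stage fixed and obtained a scale mixture of normal laws, for a scalar parameter and one design point per stage. In that setting, Lin, Flournoy and Rosenberger \cite{LFR} showed that the convergence is stable and that random norming restores a normal limit. The theorem for a vector parameter and general finite designs is due to Flournoy, May and Tommasi \cite[Theorem 2]{FMT}. Their proof obtains consistency from conditional and uniform laws of large numbers. It then expands the score using third derivatives of the log-likelihood, applies the stable martingale central limit theorem of \cite{HH}, and combines the result with the random limit of the Hessian.

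One could instead condition on the first stage and quote the fixed design theory of non-linear least squares \cite{Jennrich,Wu}. This only moves the uniform laws, the Hessian and the central limit theorem into the quoted result. Christensen, Stoltenberg and Hjort \cite{CSH} avoid higher derivatives for adaptive designs, but their limit theorem for the MLE assumes a concave log-likelihood and again rests on a martingale central limit theorem.

The proof given here uses none of these results. One formula for the second stage errors turns the problem into a deterministic one. The MLE is then compared with the true value, which gives consistency and the $\sqrt n$ rate, and with points at distance of order $1/\sqrt n$ from the true value, which identifies the limit.

The ingredients have precedents. The exact normality of the standardized second stage mean is used in the scalar case; see \cite{LF} and \cite[Lemma 3.1]{LFR}. Replacing convergence in law by almost sure convergence is Skorokhod's device \cite{Skorokhod}, although the construction below is explicit and does not need his theorem. The replacement of a model by its tangent approximation appears in Chernoff \cite{Chernoff} and in the standard argmax method \cite[Chapter 5]{vdV}. Birch \cite{Birch} showed, for multinomial models, that differentiability at the true value is enough. The contribution of this note is to combine these ideas into a complete proof of the theorem of \cite{FMT}.

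Section \ref{s:back} fixes the notation. Section \ref{s:design} describes the experiment, constructs the data and computes the likelihood. Consistency and the limit theorem are proved in Section \ref{s:asy}. Section \ref{s:emax}, on which the main proof does not depend, treats the Emax model, and Section \ref{s:concl} closes the note.

\section{Background and Notation}\label{s:back}

The setting is that of \cite{FMT}. A response at the experimental condition $x\in\mathcal X$ is
\[
y=\eta(x,\bt)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\quad \sigma>0 .
\]
The parameter $\bt$ ranges over a compact set $\Theta\subset\mathbb R^{p+1}$, its true value is $\bt^t$, and $\eta(x,\cdot)$ is continuous on $\Theta$ for each $x$. A design $\xi$ puts positive weights $\omega_m$, with sum one, on finitely many points $x_m\in\mathcal X$. Its information matrix is
\[
M(\xi,\bt)=\sum_m\omega_m\,\nabla\eta(x_m,\bt)\,\nabla\eta(x_m,\bt)^T ,
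\]
where $\nabla$ is the gradient in $\bt$. A design is locally optimal at $\bt$ if it maximizes a chosen criterion $\Phi[M(\xi,\bt)]$. Throughout, $\|\cdot\|$ is the Euclidean norm and matrix square roots are symmetric.

\section{Two-stage adaptive design and its representation}\label{s:design}

The first stage produces a vector $\by=(y_{11},\dots,y_{1n_1})$ of independent responses at fixed points $x_{11},\dots,x_{1n_1}$, not necessarily distinct. The second stage design $\xi_2^*$ is locally optimal at the first stage MLE. It has points $x_{2m}$ and weights $\omega_{2m}>0$, $m=1,\dots,M_2$. Optimality plays no role below: all that matters is that $M_2$, the points and the weights are measurable functions of $\by$.

The $n_2$ second stage units are allocated by rounding $n_2\omega_{2m}$ to integers $n_{2m}$. Put $n=n_1+n_2$. All limits are taken as $n_2\to\infty$ with $n_1$ fixed, so
\begin{equation}\label{e:round}
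n_{2m}/n\longrightarrow\omega_{2m}>0,\qquad m=1,\dots,M_2 .
\end{equation}
The second stage responses are
\begin{equation}\label{e:model}
y_{2mj}=\eta(x_{2m},\bt^t)+\varepsilon_{2mj},\qquad j=1,\dots,n_{2m},
\end{equation}
where, given $\by$, the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$. The MLE $\mle$ is any measurable function of the data that maximizes the likelihood of both stages over $\Theta$. It need not be the only maximizer.

\subsection{Construction of the errors}

The theorems to be proved depend only on the law of the data for each separate $n$. We are therefore free to choose how the samples of different sizes are related. Let $u_m$ and $e_{mj}$, $m,j\ge1$, be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\by$. For each $n$, set
\begin{equation}\label{e:couple}
\varepsilon_{2mj}=\frac{u_m}{\sqrt{n_{2m}}}+(e_{mj}-\bar e_m),
\qquad \bar e_m=\frac1{n_{2m}}\sum_{j=1}^{n_{2m}}e_{mj}.
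\end{equation}
Given $\by$, these variables are centred and jointly normal, and groups with different $m$ are independent. Within a group, the covariance of the $j$th and the $l$th is
\[
\frac{\sigma^2}{n_{2m}}+\sigma^2\Big(\delta_{jl}-\frac1{n_{2m}}\Big)=\sigma^2\delta_{jl}.
\]
Hence the data, and in particular the pair $(\by,\mle)$, have the correct law for every $n$. This version of the data is used from now on. Its advantage is that $\bu=(u_1,\dots,u_{M_2})^T$ does not depend on $n$.

\subsection{Likelihood}

The likelihood is the density of $\by$ times the conditional density of the second stage, so $\mle$ minimizes the total sum of squares. Define
\[
G(\bt)=\sum_{j=1}^{n_1}[y_{1j}-\eta(x_{1j},\bt)]^2,\qquad
\fn(\bt)=\Big(\sqrt{n_{2m}}\,[\eta(x_{2m},\bt)-\eta(x_{2m},\bt^t)]\Big)_{m=1}^{M_2}.
\]
Since $\sum_j(e_{mj}-\bar e_m)=0$, the observations at $x_{2m}$ contribute
\[
\sum_{j}[y_{2mj}-\eta(x_{2m},\bt)]^2=[u_m-f_{nm}(\bt)]^2+\sum_j(e_{mj}-\bar e_m)^2 ,
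\]
where $f_{nm}$ is the $m$th coordinate of $\fn$. The last sum is free of $\bt$, and so is $[u_m-f_{nm}(\bt)]^2$ if $n_{2m}=0$. Therefore $\mle$ minimizes
\begin{equation}\label{e:Q}
Q_n(\bt)=G(\bt)+\|\bu-\fn(\bt)\|^2,\qquad \bt\in\Theta .
\end{equation}

\section{Asymptotic Properties}\label{s:asy}

Consistency needs the first of the following assumptions, and the limit theorem needs both.

\begin{assumption}\label{A1}
Almost surely, $\bt^t$ is the only $\bt\in\Theta$ such that $\eta(x_{2m},\bt)=\eta(x_{2m},\bt^t)$ for all $m=1,\dots,M_2$.
\end{assumption}

\begin{assumption}\label{A2}
The point $\bt^t$ is interior to $\Theta$, each $\eta(x,\cdot)$ is differentiable at $\bt^t$, and $M(\xi_2^*,\bt^t)$ is almost surely non-singular.
\end{assumption}

These add nothing to the conditions used in \cite{FMT}. Assumption A\ref{A1} is identifiability in the form applied there, namely that $\bt^t$ is the only minimizer of $\int[\eta(x,\bt)-\eta(x,\bt^t)]^2d\xi_2^*$; see also Remark 2. Assumption A\ref{A2} is implicit there, since the score is set to zero at the MLE and the limit contains $M(\xi_2^*,\bt^t)^{-1/2}$. The uniform convergence assumption of \cite{FMT} and its conditions on higher derivatives are not used.

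\begin{theorem}\label{t:cons}
Under A\ref{A1}, $\mle\overset{P}{\longrightarrow}\bt^t$. With the errors \eqref{e:couple}, the convergence is almost sure.
\end{theorem}

\begin{pf}
Fix an outcome for which A\ref{A1} holds. By \eqref{e:Q},
\[
\|\bu-\fn(\mle)\|^2\le Q_n(\mle)\le Q_n(\bt^t)=G(\bt^t)+\|\bu\|^2 ,
\]
and hence, for all $n$,
\begin{equation}\label{e:bound}
\|\fn(\mle)\|\le C:=2\|\bu\|+G(\bt^t)^{1/2}.
\end{equation}
As $n_{2m}\to\infty$, this forces $\eta(x_{2m},\mle)\to\eta(x_{2m},\bt^t)$ for each $m$. By continuity and A\ref{A1}, the only limit point of $\mle$ in the compact set $\Theta$ is $\bt^t$.
\end{pf}

\begin{theorem}[Flournoy, May and Tommasi]\label{t:main}
Under A\ref{A1} and A\ref{A2}, as $n_2\to\infty$,
\begin{equation}\label{e:main}
\sqrt n\,(\mle-\bt^t)\overset{\mathcal D}{\longrightarrow}\sigma\,M(\xi_2^*,\bt^t)^{-1/2}\bZ ,
\end{equation}
where $\bZ\sim\mathcal N(\mathbf 0,I_{p+1})$ is independent of $\by$, and hence of $M(\xi_2^*,\bt^t)$. With the errors \eqref{e:couple}, $\bZ$ can be chosen so that the convergence is almost sure.
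\end{theorem}

\begin{pf}
Write $M=M(\xi_2^*,\bt^t)$ and $\hh=\sqrt n\,(\mle-\bt^t)$. Let $F$ be the matrix with rows $\sqrt{\omega_{2m}}\,\nabla\eta(x_{2m},\bt^t)^T$, so that $F^TF=M$. Fix an outcome for which A\ref{A1} and A\ref{A2} hold. Differentiability at $\bt^t$ and \eqref{e:round} give
\begin{equation}\label{e:lin}
\fn(\bt^t+\bh_n/\sqrt n)=F\bh_n+o(\|\bh_n\|)\qquad\text{whenever }\ \bh_n/\sqrt n\to\mathbf 0 .
\end{equation}
By Theorem \ref{t:cons}, this applies to $\hh$. If $\lambda>0$ is the least eigenvalue of $M$, then \eqref{e:bound} and \eqref{e:lin} yield $(\sqrt\lambda-o(1))\,\|\hh\|\le C$. So the sequence $\hh$ is bounded.

Let $\bh$ be the limit of a subsequence of $\hh$, and let $\bk\in\mathbb R^{p+1}$ be arbitrary. For large $n$ the point $\bt^t+\bk/\sqrt n$ lies in $\Theta$, so $Q_n(\mle)\le Q_n(\bt^t+\bk/\sqrt n)$. Pass to the limit along the subsequence, using \eqref{e:lin} and the continuity of $G$:
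\[
G(\bt^t)+\|\bu-F\bh\|^2\le G(\bt^t)+\|\bu-F\bk\|^2 .
\]
Thus $\bh$ minimizes $\|\bu-F\bk\|^2$ over $\bk$, which means that $\bh=M^{-1}F^T\bu$. A bounded sequence with a single limit point converges. Therefore, almost surely,
\[
\hh\longrightarrow M^{-1}F^T\bu=\sigma M^{-1/2}\bZ,\qquad \bZ:=\sigma^{-1}M^{-1/2}F^T\bu .
\]

Given $\by$, the matrix $F$ is constant and $\bu\sim\mathcal N(\mathbf 0,\sigma^2I_{M_2})$, so $\bZ$ is centred normal with covariance $M^{-1/2}F^TFM^{-1/2}=I_{p+1}$. This conditional law does not depend on $\by$. Hence $\bZ$ is standard normal and independent of $\by$. Almost sure convergence implies \eqref{e:main}.
\end{pf}

The variance formula of \cite[Corollary 1]{FMT} follows at once, as does a vector form of the random norming in \cite{LFR}.

\begin{corollary}\label{c:var}
Assume A\ref{A1} and A\ref{A2}.
\begin{enumerate}
\item[(i)] The limit in \eqref{e:main} has covariance matrix $\sigma^2\E[M(\xi_2^*,\bt^t)^{-1}]$, provided that this expectation is finite.
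\item[(ii)] If each $\nabla\eta(x,\cdot)$ exists on $\Theta$ and is continuous at $\bt^t$, then
\[
\sigma^{-1}\sqrt n\,M(\xi_2^*,\mle)^{1/2}(\mle-\bt^t)\overset{\mathcal D}{\longrightarrow}\mathcal N(\mathbf 0,I_{p+1}).
\]
\end{enumerate}
\end{corollary}

\begin{pf}
Given $\by$, the limit has mean zero and covariance $\sigma^2M^{-1}$, which gives (i). For (ii), multiply the almost sure limits $M(\xi_2^*,\mle)^{1/2}\to M^{1/2}$ and $\hh\to\sigma M^{-1/2}\bZ$.
\end{pf}

\noindent\textbf{Remark 1.} Almost sure convergence is asserted only for the version \eqref{e:couple}, and not for a single experiment to which observations are added one by one. It does, however, persist under conditioning on any first stage event of positive probability. Since the law of $(\by,\mle)$ is the same in every version, \eqref{e:main} always holds stably with respect to the first stage data.

\medskip
\noindent\textbf{Remark 2.} The identifiability condition is stated in \cite{FMT} without a quantifier on $x$. If it is required at every $x$, it implies A\ref{A1}. Requiring it only at some $x\in\mathcal X$ is not enough for either theorem. To see this, take $\mathcal X=\{0,1\}$, $\Theta=[-2,2]$, $\eta(x,\theta)=\theta^{x+1}$ and true value $1$, with one first stage observation $y$ at $x=0$. The design with weight $\omega$ at $x=1$ has information $1-\omega+4\omega\theta^2$, so A\ref{A2} holds. On the event $y<-1/2$, the optimal second stage design has $\omega=1$, and its sum of squares is even in $\theta$. On the same event $G(-\theta)<G(\theta)$ for all $\theta>0$, so $\widehat\theta_n\le0$ for every $n$. The MLE is thus inconsistent.

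\section{Example: the Emax dose-response model}\label{s:emax}

The simulations in \cite{FMT} compare mean squared errors under the model
\[
\eta(x,\bt)=\theta_0+\theta_1\frac{x}{x+\theta_2},\qquad x\in[a,b],\quad 0\le a<b .
\]
Its locally D-optimal design \cite{DKBB} gives weight $1/3$ to each of $a$, $b$ and
\[
x^*(\theta_2)=\frac{b(a+\theta_2)+a(b+\theta_2)}{a+b+2\theta_2}\in(a,b).
\]
Let $\xi_2^*$ be this design at the first stage estimate of $\theta_2$, with $|n_{2m}-n_2/3|\le1$. Convergence in distribution does not by itself control the mean squared error, but the bound \eqref{e:bound} does.

\begin{proposition}
Let $\Theta\subset\mathbb R^2\times(0,\infty)$ be compact, and let $\bt^t$ be an interior point with $\theta_1^t\ne0$. Then A\ref{A1} and A\ref{A2} hold, and
\[
n\,\E\big[(\mle-\bt^t)(\mle-\bt^t)^T\big]\longrightarrow\sigma^2\,\E\big[M(\xi_2^*,\bt^t)^{-1}\big],
\]
where the limit is finite.
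\end{proposition}

\begin{pf}
For $x\in(a,b)$, let $\mathbf d(x,\bt)\in\mathbb R^3$ have coordinates $\eta(z,\bt)-\eta(z,\bt^t)$, $z=a,x,b$. This difference is a rational function of $z$ whose numerator has degree at most two. So if $\mathbf d(x,\bt)=\mathbf 0$, the two mean functions are the same rational function. The true one has a pole at $-\theta_2^t$ with residue $-\theta_1^t\theta_2^t\neq0$. Comparing poles, residues and values at zero gives $\bt=\bt^t$, which proves A\ref{A1}.

In terms of the strictly increasing variable $s=z/(z+\theta_2^t)$,
\[
\nabla\eta(z,\bt^t)=\big(1,\ s,\ -(\theta_1^t/\theta_2^t)\,s(1-s)\big)^T .
\]
The three entries form a basis of the polynomials in $s$ of degree at most two. Hence the Jacobian $D(x)$ of $\mathbf d(x,\cdot)$ at $\bt^t$ is non-singular, which proves A\ref{A2}.

The middle dose lies in the compact set $K=\{x^*(\theta_2):\bt\in\Theta\}\subset(a,b)$. There is a non-random $c>0$ such that
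\[
\|\mathbf d(x,\bt)\|\ge c\,\|\bt-\bt^t\|\qquad\text{for all } x\in K,\ \bt\in\Theta .
\]
On a small open ball around $\bt^t$ this holds because $\mathbf d(x,\bt)=D(x)(\bt-\bt^t)+o(\|\bt-\bt^t\|)$ uniformly on $K$, and the least singular value of $D(x)$ is bounded away from zero on $K$. Outside the ball, $\|\mathbf d(x,\bt)\|/\|\bt-\bt^t\|$ is positive and continuous on a compact set.

For all $n$ beyond a non-random threshold, $n_{2m}\ge n/4$ for each $m$, and then \eqref{e:bound} gives $\|\hh\|\le2C/c$. Finally, $\E[C^2]\le 8\,\E\|\bu\|^2+2\,\E\,G(\bt^t)=(24+2n_1)\sigma^2$. The claim follows from the almost sure limit in Theorem \ref{t:main} by dominated convergence.
\end{pf}

\section{Conclusions}\label{s:concl}

With a finite design and normal errors, the second stage noise affects the MLE through a single normal vector, whose law does not change with the sample size. Once this vector is held fixed, the theorem of Flournoy, May and Tommasi follows from compactness, one derivative and linear least squares. The first stage sum of squares cancels in the limit. The first stage still determines the matrix $F$, and this is the source of the mixture.

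\end{document}
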